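# Stein's paradox for the Metropolis–Hastings algorithm with shifted target probability distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random-walk Metropolis (RWM) algorithm is unaffected by a shift of the target probability distribution. The mixed preconditioned Crank–Nicolson (MpCN) algorithm is much faster for a centred target, but is sensitive to the shift. We ask whether a proposal that favours the origin must lose to RWM at some shift. In dimension $d\ge3$ it need not. For spherical targets with light or heavy tails, we construct one proposal whose asymptotic mean squared error is smaller than that of the best RWM algorithm at every shift $\xi$, by at least $c/(1+\|\xi\|^2)$. For the normal target, no proposal achieves this when $d=2$, and the order $\|\xi\|^{-2}$ is optimal when $d\geq3$. For the normal target in high dimension, a mixture with MpCN gains a factor of order $d$ near the origin and still beats the best RWM algorithm everywhere.

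## 1 Introduction

The proposal of a Metropolis–Hastings algorithm often has to be chosen before the centre of the target is known. This does not matter for the RWM algorithm, but it does for proposals that pull towards the origin. Kamatani (2014b) introduced one of these, the MpCN algorithm, and proved that it improves the convergence rate of RWM by a factor $d$ for centred normal and heavy-tailed targets. His simulations show that the algorithm deteriorates when a normal target is shifted. This suggests a trade-off: what a proposal gains at the origin, it has to lose elsewhere.

We ask whether the trade-off is real. *Can one proposal kernel be better than the best RWM algorithm for every shift of the target?*

It can, if $d\ge3$. Let $\Gamma$ be a spherically symmetric increment distribution, let $I\subset(0,\infty)$ be a compact interval, and for small $\epsilon>0$ put
$$
u(x,w)=-\epsilon\,\frac{\langle x,w\rangle}{(1+\|x\|^2)\|w\|}\,1_I(\|w\|).\tag{1.1}
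$$
For a target density $p_\xi$, one step from $x$ is as follows.

- Draw $w\sim\Gamma$.
- Put $x^*=x+w$ with probability $(1+u(x,w))/2$, and $x^*=x-w$ otherwise.
- Move to $x^*$ with probability
$$
\min\left\{1,\frac{p_\xi(x^*)\,(1+u(x^*,x-x^*))}{p_\xi(x)\,(1+u(x,x^*-x))}\right\}.
$$

The proposal has a slight preference for an arbitrary point, the origin. It uses no gradient and does not adapt. Nevertheless it reduces the asymptotic error wherever the target is centred, even if $\Gamma$ is the optimal increment distribution. This is an analogue, for Markov chain Monte Carlo, of the inadmissibility of the usual estimator of a normal mean (Stein 1956; James and Stein 1961).

Earlier work optimises RWM over the scale of the increment (Roberts, Gelman and Gilks 1997) or over its shape (Yang and Rodríguez 2013; Kamatani 2014a). Peskun (1973) and Tierney (1998) compare acceptance rules for a fixed proposal. The closest result we know is due to Yang, Łatuszyński and Roberts (2024). Their stereographic sampler compares favourably with RWM for product targets as $d\to\infty$, when its radius is matched to the target. Our inequalities hold in fixed dimension, for one kernel at all shifts, and against all symmetric increment distributions. Brown (1971) and Eaton (1992) use Markov processes to study the admissibility of estimators, which is a different question.

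Several tools are borrowed. The biased choice of sign is that of the Barker proposal (Livingstone and Zanella 2022), where it is driven by the gradient of the target. The vector field in (1.1) is Stein's, and the use of the divergence theorem on spheres is standard in shrinkage estimation (Brandwein and Strawderman 1991). The lower bound follows the method of Blyth (1951). The new difficulties are that the risk depends on the solution of a Poisson equation, and that the acceptance probability is not differentiable.

Section 2 defines the algorithms and Section 3 states the results. Section 4 proves the theorems. The appendix treats the best RWM algorithm.

### 1.1 Notation

Throughout, $d\ge2$. For a move from $x$ to $y=x+w$ we write
$$
r=\|x\|,\quad r'=\|y\|,\quad s=\|w\|,\quad \omega=w/s,\quad U=\langle x,\omega\rangle/r,\quad \Delta k=k(y)-k(x).
$$
The uniform distribution on the unit sphere is $\sigma$. Under $\omega\sim\sigma$, the density of $U$ is proportional to $(1-U^2)^{(d-3)/2}$.

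A function $g:\mathbb R^d\to\mathbb R^d$ is *equivariant* if $g(Ox)=Og(x)$ for all orthogonal $O$. In that case $g(x)=G(r)x/r$ for a scalar function $G$. We write $(\cdot,\cdot)_P$ and $\|\cdot\|_P$ for the inner product and norm of $L^2(P;\mathbb R^d)$. The transpose of a measure $\lambda$ on pairs $(x,y)$ is $\lambda^T$. Positive constants $c,C$ may change from line to line and never depend on the shift $\xi$.

## 2 The shrinkage algorithm

### 2.1 The RWM and MpCN algorithms

Let $P(dx)=p(x)dx$ and $P_\xi(dx)=p(x-\xi)dx$. A *proposal* is any Markov kernel $R$ on $\mathbb R^d$. It may depend on $P$, but not on $\xi$. Let $\{X_m\}$ be the stationary Metropolis–Hastings chain with proposal $R$ and target $P_\xi$. Off the diagonal, the law of $(X_0,X_1)$ is
$$
F_{R,\xi}=(P_\xi\otimes R)\wedge(P_\xi\otimes R)^T
$$
(Tierney 1998).

The RWM algorithm proposes $x+w$, where $w$ follows a symmetric distribution $\Gamma$. The MpCN algorithm with parameter $\rho\in(0,1)$ proposes
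$$
y=\sqrt\rho\,x+\sqrt{1-\rho}\,\|x\|\,W/\|\tilde W\|,\tag{2.1}
$$
where $W,\tilde W\sim N_d(0,I_d)$ are independent. This proposal is reversible with respect to $\|x\|^{-d}dx$ (Kamatani 2014b, Lemma 2.1). The law of $\log(\|y\|^2/\|x\|^2)$ is symmetric and does not depend on $x$ (Kamatani 2017, Proposition 2.1).

### 2.2 Shrinkage proposals

For symmetric $\Gamma$, and for $u$ with $u(x,-w)=-u(x,w)$ and $|u|\le1/2$, define
$$
R_u(x,x+dw)=(1+u(x,w))\,\Gamma(dw).
$$
With (1.1), this is the proposal of the introduction. In high dimension we use instead
$$
u(x,w)=-\epsilon\tanh\left(\frac{d\,\langle x,\omega\rangle}{d+\|x\|^2-\langle x,\omega\rangle^2}\right)1_I(\|w\|),\tag{2.2}
$$
and mix $R_u$ with a second proposal $S$:
$$
R(x,\cdot)=(1-\eta(x))R_u(x,\cdot)+\eta(x)S(x,\cdot),\qquad \eta(x)=\frac{\eta_0\,d}{d+\|x\|^2}.\tag{2.3}
$$

## 3 Admissibility theory

### 3.1 Risk

Fix an equivariant $f\in L^2(P)$. The *risk* of $R$ at $\xi$ is
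$$
V(R,\xi)=\lim_{M\to\infty}M\,\mathbb E\left\|\frac1M\sum_{m=0}^{M-1}f(X_m-\xi)\right\|^2\in[0,\infty].
$$
For $f(x)=x$, this is the asymptotic mean squared error of $M^{-1}\sum X_m$, the estimate of the centre used in Kamatani (2014b). Bounded $f$ correspond to robust estimating equations for the centre.

The spectral theorem for reversible chains gives the standard formula (Kipnis and Varadhan 1986)
$$
V(R,\xi)=2H(R,\xi)-\|f\|_P^2,\qquad H(R,\xi)=\sup_k\{2(f,k)_P-\mathcal E_{R,\xi}(k)\},\tag{3.1}
$$
where
$$
\mathcal E_{R,\xi}(k)=\tfrac12\int\|k(y-\xi)-k(x-\xi)\|^2F_{R,\xi}(dx,dy).
$$
The supremum may be taken over $L^2(P)$ or over continuous functions with compact support.

For RWM, the risk $V(\Gamma)$ does not depend on $\xi$, and the Dirichlet form is $\int e_k\,d\Gamma$ with
$$
e_k(w)=\tfrac12\int\|k(x+w)-k(x)\|^2\min\{p(x),p(x+w)\}\,dx.
$$
Our benchmark is $V^*=\inf_\Gamma V(\Gamma)$, the infimum over all symmetric $\Gamma$. Define $H^*$ by $V^*=2H^*-\|f\|_P^2$.

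### 3.2 Assumption on the target

**Assumption 1.** The density is $p(x)=\exp(-\psi(\|x\|))$, where $\psi\in C^1[0,\infty)$ and $\psi'(r)\ge c\,r/(1+r^2)$. The function $f$ is equivariant and
$$
0<\int\|f(x)\|^2\log^2(2+\|x\|)\,P(dx)<\infty.
$$

This covers $f(x)=x$ for the normal distribution and for the $t$-distribution with more than two degrees of freedom. With bounded $f$ it covers every $t$-distribution. By the *normal case* we mean $P=N_d(0,I_d)$ and $f(x)=x$.

**Proposition 3.1.** *Under Assumption 1, $V^*$ is finite and is attained by a spherically symmetric $\Gamma^*$. Put $F(dx,dw)=\min\{p(x),p(x+w)\}\,dx\,\Gamma^*(dw)$. There is a nonzero equivariant $g\in L^2_{\rm loc}$ such that*
$$
\tfrac12\int\|\Delta g\|^2dF=H^*,\qquad \tfrac12\int\langle\Delta g,\Delta k\rangle\,dF=(f,k)_P\quad(k\in L^2(P)),\tag{3.2}
$$
$$
e_g(w)\le H^*\quad\text{for every }w\in\mathbb R^d.\tag{3.3}
$$

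The proof is in the appendix. From now on, $R_u$ is built from $\Gamma=\Gamma^*$.

### 3.3 Main results

In dimension three or more, every RWM algorithm is inadmissible.

**Theorem 3.1.** *Let $d\ge3$ and let Assumption 1 hold. Let $u$ be given by (1.1), where $\Gamma^*(\|w\|\in I)>0$. For every sufficiently small $\epsilon>0$ there is $c>0$ such that*
$$
V(R_u,\xi)\le V^*-\frac{c}{1+\|\xi\|^2}\qquad\text{for all }\xi\in\mathbb R^d.
$$

The next result limits what any proposal can gain.

**Theorem 3.2.** *Consider the normal case with $d\ge2$. Let $R$ be any proposal such that $V(R,\xi)\le V^*$ for all $\xi$.*

1. *There is $C$, depending only on $d$, such that*
$$
\int_{\|\xi\|\le A}(V^*-V(R,\xi))\,d\xi\le CA^{d-2}\qquad(A\ge1).
$$
2. *If $d=2$ and the law of $y-x$ under $R(x,dy)$ converges vaguely as $\|x\|\to\infty$, then $V(R,\xi)=V^*$ for almost every $\xi$.*

Part 1 has three consequences in the normal case. The conclusion of Theorem 3.1 fails for every proposal when $d=2$. The order $\|\xi\|^{-2}$ cannot be improved when $d\ge3$. Finally, the best RWM algorithm is minimax among all proposals: $\inf_R\sup_\xi V(R,\xi)=V^*$.

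In high dimension, the gain from shrinkage is large enough to pay for the use of any other proposal.

**Theorem 3.3.** *There are absolute constants $\epsilon,\eta_0,c,C>0$ and a fixed interval $I$ such that the following hold in the normal case for every $d\ge7$. Let $R$ be given by (2.2) and (2.3).*

1. *We have $d^2\le V^*\le Cd^2$, and for every proposal $S$,*
$$
V(R,\xi)\le\left(1-\frac{c\,d}{d+\|\xi\|^2}\right)V^*\qquad\text{for all }\xi\in\mathbb R^d.
$$
2. *If $S$ is the MpCN proposal, then in addition*
$$
V(R,\xi)\le\frac{Cd}{1-\rho}\qquad\text{whenever }\|\xi\|^2\le\frac1{1-\rho}.
$$

For fixed $\rho$, the risk per coordinate is therefore bounded near the origin, whereas it is of order $d$ for the best RWM algorithm. If each coordinate is shifted by a bounded amount, as in the experiments of Kamatani (2014b), the same kernel still saves a fixed fraction of the risk.

### 3.4 Discussion

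- The mechanism is as follows. Uphill proposals are accepted, so the chain improves when they are made more often. A vector field with negative divergence points inwards, on average, on every sphere, whatever its centre. The first-order gain must exceed a second-order loss, and this is where $d\ge3$ is needed.
- The distribution $\Gamma^*$ is not explicit. However, the proof of Theorem 3.1 does not use (3.3). It applies to every spherically symmetric $\Gamma$ with finite risk, with $V(\Gamma)$ in place of $V^*$.
- As in Stein's problem, the risk is summed over the coordinates. We make no claim about individual coordinates, and we have not optimised the constants.
- The case $d=1$ is not treated. For $d=2$, the condition in Theorem 3.2(2) holds for RWM, MpCN and $R_u$ with (1.1). For proposals that violate it, we prove only that the gain is integrable.

## 4 Proofs

### 4.1 A perturbation inequality

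In Sections 4.1–4.3, $x$ and $y$ are measured from the centre, so that the chain moves from $\xi+x$ to $\xi+y$. Put $L=\psi(r)-\psi(r')$, and call a move *uphill* if $r'<r$. With $g$ from Proposition 3.1, define
$$
\mu(dx,dw)=\|\Delta g\|^2\,1_{\{r'<r\}}\,p(x)\,dx\,\Gamma^*(dw).
$$
This measure has mass $H^*$ and is invariant under $(x,w)\mapsto(Ox,Ow)$. Its restriction to $s\in I=[s_0,s_1]$ is denoted by $\mu_I$.

**Lemma 4.1.** *Suppose that $R(x,\cdot)\ge(1-\eta(x))R_u(x,\cdot)$, where $0\le\eta\le1/2$. Write*
$$
u=u(\xi+x,w),\quad u'=u(\xi+y,-w),\quad v=\max\{|u|,|u'|\},\quad\bar\eta=\max\{\eta(\xi+x),\eta(\xi+y)\}.
$$
*Then*
$$
H(R,\xi)-H^*\le\int(-u+\ell+4\bar\eta)\,d\mu,\qquad \ell=2v^2+3v\,1_{\{|L|\le3v\}}.
$$

*Proof.* On uphill moves put $\theta=\min\{1+u,e^L(1+u')\}\ge1/2$, and extend $\theta$ symmetrically. In centred coordinates $F_{R,\xi}\ge(1-\bar\eta)\theta F$. By (3.2),
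$$
2(f,k)_P-\mathcal E_{R,\xi}(k)\le\tfrac12\int\left(2\langle\Delta g,\Delta k\rangle-(1-\bar\eta)\theta\|\Delta k\|^2\right)dF\le\int\frac{d\mu}{(1-\bar\eta)\theta}.
$$
The last integrand is at most $1/\theta+4\bar\eta$. Also $1/(1+u)\le1-u+2v^2$.

If $\theta<1+u$, then $e^L<(1+v)/(1-v)\le e^{3v}$. In that case
$$
\frac1\theta-\frac1{1+u}\le\frac1{1-v}-\frac1{1+v}\le3v.
$$
Hence $1/\theta\le1-u+\ell$. ∎

### 4.2 Proof of Theorem 3.1

We apply Lemma 4.1 with $\eta=0$. Constants may depend on $d,P,f,\Gamma^*$ and $I$, but not on $\epsilon$. Only moves with $s\in I$ contribute. Call a move *steep* if $r-r'\ge s/5$, and put
$$
\gamma(r)=\frac{1+r}{(1+r+\|\xi\|)^2},\qquad N(\xi)=\frac1{(1+\|\xi\|)^2}+\int_{\rm steep}\gamma(r)\,d\mu_I<\infty.
$$
It suffices to show that
$$
\int u\,d\mu_I\ge c\,\epsilon N(\xi),\qquad\int\ell\,d\mu_I\le C\epsilon^{3/2}N(\xi).\tag{4.1}
$$

**Step 1: the gain.** Let $b(z)=-\epsilon z/(1+\|z\|^2)$, so that $u=\langle b(\xi+x),\omega\rangle$. Since $d\ge3$,
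$$
\operatorname{div}b(z)=-\epsilon\,\frac{d+(d-2)\|z\|^2}{(1+\|z\|^2)^2}\le-\frac{\epsilon}{1+\|z\|^2}.
$$
By invariance of $\mu_I$, we may average $u$ over $(Ox,Ow)$ with $O$ Haar distributed. The conditional mean of $O\omega$ given $Ox$ is $U\,Ox/r$. By the divergence theorem, the average of $u$ is therefore $rU/d$ times the mean of $\operatorname{div}b$ over the ball with centre $\xi$ and radius $r$.

Uphill moves satisfy $rU<-s/2$, so this average is at least
$$
\frac{\epsilon}{d}\,\frac{r|U|}{(1+r+\|\xi\|)^2}.
$$
By Lemma A.1, $\mu_I\ne0$, so some bounded set of moves has positive mass. On steep moves, $r'\ge r+sU$ gives $|U|\ge1/5$, and hence $r|U|\ge c(1+r)$. These two facts prove the first inequality in (4.1).

**Step 2: bounds for $\ell$.** We have $v\le\bar v(x):=C\epsilon/(1+\|\xi+x\|)$, and we may assume $\bar v\le1$. Put $m(x)=\min\{\bar v,(1+r)\bar v^2\}$. We claim that
$$
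\int m(r\zeta)\,\sigma(d\zeta)\le C\epsilon^{3/2}\gamma(r).\tag{4.2}
$$
If $r\notin[\|\xi\|/2,2\|\xi\|]$, this follows from $\|\xi+x\|\ge(r+\|\xi\|)/3$. Otherwise use $m\le(1+r)^{1/2}\bar v^{3/2}$ and $1+\|\xi+x\|\ge(1+r)\sin\chi$, where $\chi$ is the angle between $x$ and $\xi$. The function $\sin^{-3/2}\chi$ is $\sigma$-integrable for $d\ge3$, which gives (4.2).

Assumption 1 gives
$$
|L|\ge c\,\frac{|r^2-r'^2|}{1+r^2}=c\,\frac{|2srU+s^2|}{1+r^2}.\tag{4.3}
$$
It follows that $\sigma(|L|\le t)\le C(1+r)t$ for fixed $x$ and $s$. For $r\ge s/4$ this holds because $U$ has a bounded density. For $r<s/4$ it holds because $|L|\ge c$. Consequently
$$
\int\ell\,\sigma(d\omega)\le Cm(x).\tag{4.4}
$$

If $r-r'\ge s/2$, then (4.3) gives $L\ge c/(1+r)$, and so $\ell\le Cm(x)$ pointwise. Such moves are steep. By (4.2), they contribute at most $C\epsilon^{3/2}N(\xi)$ to $\int\ell\,d\mu_I$.

**Step 3: the remaining moves.** Write $g(x)=G(r)x/r$. For a large constant $r_0$, put
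$$
D_s(r)=G(r)^21_{\{r\le r_0\}}+\int\|g(x+s\omega)-g(x)\|^2\,1_{\rm steep}\,\sigma(d\omega).
$$
We claim that
$$
\|\Delta g\|^2\le C(D_s(r)+D_s(r'))\qquad\text{if }|r-r'|\le s/2.\tag{4.5}
$$
This is clear if both radii are at most $r_0$. Otherwise both are large, and we may assume $r'\le r$.

For $\tilde\omega\sim\sigma$, the radius $r''=\|x+s\tilde\omega\|$ has a density bounded below on $[r-0.8s,r-0.2s]$. The corresponding moves are steep. The angle $\varphi$ between their endpoints is acute and satisfies $\sin^2\varphi\ge c/r^2$. By (A.1),
$$
\frac{G(r)^2}{r^2}+\int_{r-0.8s}^{r-0.2s}(G(r)-G(r''))^2\,dr''\le CD_s(r).
$$
The same holds at $r'$, and both intervals of integration contain $[r-0.8s,r-0.7s]$. Averaging the triangle inequality over this common interval gives $(G(r)-G(r'))^2\le C(D_s(r)+D_s(r'))$. Now (A.2) proves (4.5).

Both $F$ and $\ell$ are symmetric under reversal of the move. Using (4.5), (4.4) and (4.2) in turn,
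$$
\begin{aligned}
\int_{\{r-r'\le s/2\}}\ell\,d\mu_I
&\le C\int_{\{s\in I\}}D_s(r)\,\ell\,dF\\
&\le C\epsilon^{3/2}\int_{\{s\in I\}}D_s(r)\gamma(r)\,P(dx)\,\Gamma^*(dw)\le C\epsilon^{3/2}N(\xi).
\end{aligned}
$$
The last step uses $g\in L^2_{\rm loc}$. This completes (4.1). ∎

### 4.3 Proof of Theorem 3.3(1)

All constants here are absolute. By Lemma A.2, $g\in L^2(P)$, so (3.2) gives $(f,g)_P=H^*$.

**Step 1: the size of $H^*$ and the choice of $I$.** Take $s=1$ and $U\in[-1/2,0]$, an event of $\sigma$-probability at least $1/4$. Such a move is accepted with probability at least $e^{-1/2}$, and the angle between its endpoints has $\sin^2\varphi\ge3/(4(1+r^2))$. By (A.1) and (3.3),
$$
\int\frac{G(r)^2}{1+r^2}\,dP\le CH^*.\tag{4.6}
$$
The Cauchy–Schwarz inequality applied to $(f,g)_P$ gives $H^*\le C\int r^2(1+r^2)\,dP\le C_0d^2$.

On the other hand, $e_f(w)=s^2\Phi(-s/2)\le1$, where $\Phi$ is the standard normal distribution function. Taking $k=d\cdot f$ in (3.1) gives $H^*\ge d^2$. The bounds for $V^*=2H^*-d$ follow.

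Let $\nu=s^21_{\{r'<r\}}p(x)\,dx\,\Gamma^*(dw)$, which has mass at most $1$. Let $E=\{s\in I,\ r^2\le Kd\}$. The function $s^2\Phi(-s/2)$ vanishes at $0$ and $\infty$, and $P(r^2>Kd)\le1/K$. So we can fix $I$ and then $K$, independently of $d$, such that $\nu(E^c)\le1/(4C_0)$. By (3.2) with $k=f$,
$$
d\le\mu(E)^{1/2}+(H^*\nu(E^c))^{1/2}\le\mu(E)^{1/2}+d/2.
$$
Hence
$$
\mu(E)\ge cH^*.\tag{4.7}
$$

**Step 2: nearly level moves.** We show that
$$
\mu_I(L\le t)\le CtH^*\qquad(t>0).\tag{4.8}
$$
We may assume $t\le\min\{1,s_0^2/4\}$. Put $q(r)=\min\{1,\sqrt d/r\}$. Since $L=-srU-s^2/2$, the event $|L|\le t$ confines $rU$ to an interval of length $2t/s$ on which $|rU|\ge s/4$. The density of $U$ is at most $C\min\{\sqrt d,1/|U|\}$. Thus $\sigma(|L|\le t)\le Ct\,q(r)$.

Define
$$
D(r)=\frac{G(r)^2}{1+r^2}+\int_0^4\left(G\big(\sqrt{r^2+2\tau}\big)-G(r)\right)^2d\tau.
$$
If $|L|\le1$, the intervals $r^2/2+[0,4]$ and $r'^2/2+[0,4]$ overlap in length at least $3$. As in (4.5), we get $\|\Delta g\|^2\le C(D(r)+D(r'))$. By symmetry of $F$, it follows that $\mu_I(L\le t)\le Ct\int qD\,dP$.

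The first term of $D$ is controlled by (4.6). For the second, average (3.3) over $\omega\sim\sigma$ and $s$ uniform on $[0,3]$. The event $0\le rU\le1$ has probability at least $c\,q(r)$. Given such a value of $rU$, the variable $\tau=srU+s^2/2$ has density at least $1/12$ on $[0,4]$. For these moves the acceptance probability is at least $e^{-4}$ and the angle is acute. So (A.1) gives $\int qD\,dP\le CH^*$, which proves (4.8).

**Step 3: the gain.** For a move $(x,w)$, put
$$
a=\langle\xi,\omega\rangle,\qquad z=-\langle x,\omega\rangle,\qquad B=\frac d{d+\|\xi+x\|^2-\langle\xi+x,\omega\rangle^2}\le1.
$$
The value of $B$ is constant along the line through the move. For uphill moves $z>s/2$. If also $s\in I$, then
$$
u=-\epsilon\tanh(B(a-z)),\qquad u'=\epsilon\tanh(B(a-z+s)).
$$
The reflection $(x,w)\mapsto(x+2z\omega,-w)$ preserves $\mu_I$, $B$ and $z$, and changes the sign of $a$. Therefore
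$$
\int u\,d\mu_I=\frac\epsilon2\int\Theta\,d\mu_I,\qquad\Theta=\tanh(B(a+z))-\tanh(B(a-z))\in[0,2].
$$

Put $\beta=d/(d+\|\xi\|^2)$, and apply a Haar rotation to the move. This leaves $r,s,z$ and $L$ unchanged. The squared length of the projection of $\xi$ on the rotated plane of the move is $\|\xi\|^2Y$, where $Y\sim\mathrm{Beta}(1,(d-2)/2)$. Hence $B\le\beta/(1-Y)$ and $a^2\le\|\xi\|^2Y$, so
$$
B\le\beta Z^2,\qquad B^2(1+a^2)\le\beta Z^2,\qquad Z^2:=\frac{1+dY}{(1-Y)^2}.\tag{4.9}
$$
The law of $Z$ does not depend on the move, and for $d\ge7$,
$$
\mathbb EZ^2=\frac{d-2}{d-6}\left(1+\frac{2d}{d-4}\right)\le30.
$$
On $E$ we have $B\ge c\beta$ and $z\ge s_0/2$. With probability at least $1/2$ we also have $B|a|\le8$, and then $\Theta\ge c\beta$. By (4.7),
$$
\int\Theta\,d\mu_I\ge c\beta H^*.\tag{4.10}
$$

**Step 4: the loss.** Let $\epsilon\le1/32$. Monotonicity of $\tanh$ gives $v\le\epsilon(B|a|+\Theta)$. By (4.9),
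$$
\int2v^2\,d\mu_I\le C\epsilon^2\beta H^*+8\epsilon^2\int\Theta\,d\mu_I.
$$
If $L\le3v$, then $z=L/s+s/2\le C$, and so $v\le\epsilon B(|a|+z)\le C_1\epsilon\sqrt\beta Z$. Averaging over rotations and using (4.8),
$$
\int v1_{\{L\le3v\}}\,d\mu_I\le\mathbb E\left[C_1\epsilon\sqrt\beta Z\;\mu_I\big(L\le3C_1\epsilon\sqrt\beta Z\big)\right]\le C\epsilon^2\beta H^*.
$$
Finally $\bar\eta\le\eta_0B$ for moves of every length, so $\int\bar\eta\,d\mu\le30\eta_0\beta H^*$.

Lemma 4.1 and (4.10) now give
$$
H(R,\xi)-H^*\le(-c\epsilon+C\epsilon^2+C\eta_0)\,\beta H^*.
$$
Choose $\epsilon$ and then $\eta_0\le1/2$ small. Since $2H^*\ge V^*$, the claim follows. ∎

### 4.4 Proof of Theorem 3.3(2)

We return to the original coordinates. Put $h=1-\rho$. If $\|\xi\|^2>d$, then $d\le1/h$ and part 1 suffices. So assume $\|\xi\|^2\le\min\{d,1/h\}$.

The variational problem (3.1) splits into the component along $\xi$ and the component orthogonal to it, so that $H=H_\parallel+H_\perp$. If $\xi=0$, any axis will do. By the proof of Lemma 4.1, $F_{R,\xi}$ dominates one quarter of the translate of $F$. Each coordinate contributes $H^*/d$ to $H^*$, so $H_\parallel\le4H^*/d\le Cd$.

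For $H_\perp$ we use
$$
F_{R,\xi}\ge\min\{\eta(x),\eta(y)\}\,F_{S,\xi}.
$$
The right side is invariant under orthogonal maps fixing the axis. By averaging over these maps, we may take the test function $k(x)$ parallel to $x_\perp$, the component of $x$ orthogonal to the axis. The argument for (A.3) then gives
$$
H_\perp\le2\int\frac{r^2}{\kappa(x)}\,P_\xi(dx),\qquad\kappa(x)=\int\sin^2\varphi\,\min\{\eta(x),\eta(y)\}\,\alpha(x,y)\,S(x,dy).
$$
Here $\varphi$ is the angle between $x_\perp$ and $y_\perp$, and $\alpha$ is the MpCN acceptance probability. With $T=\log(r'^2/r^2)$,
$$
\alpha=1\wedge\exp\left(-\tfrac d2(e^T-1-T)+\tfrac12(d-r^2)(e^T-1)+\langle\xi,y-x\rangle\right).
$$

In (2.1), let $W'$ be the component of $W$ orthogonal to both $x$ and the axis. Note that
$$
e^T-1=2\sqrt{\rho h}\,\frac{\langle x/r,W\rangle}{\|\tilde W\|}+h\left(\frac{\|W\|^2}{\|\tilde W\|^2}-1\right),
$$
and that $T$ is symmetric. Thus, for suitable absolute constants, the event
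$$
|T|\le C/\sqrt d,\qquad|\langle\xi,W\rangle|\le C\|\xi\|\,\|\tilde W\|/\sqrt d,\qquad\|W'\|\ge c\|\tilde W\|
$$
has probability at least $3/4$. Its intersection with $\{(d-r^2)T\ge0\}$ has probability at least $1/4$. On this intersection,
$$
\sin^2\varphi\ge ch,\qquad\eta(y)\ge c\,\eta(x),\qquad|\langle\xi,y-x\rangle|\le h|\langle\xi,x\rangle|+Cr/\sqrt d.
$$
Therefore
$$
H_\perp\le\frac Ch\int r^2\left(1+\frac{r^2}d\right)\exp\left(h|\langle\xi,x\rangle|+\frac{Cr}{\sqrt d}\right)P_\xi(dx)\le\frac{Cd}h.
$$
For the last inequality, note that $h\langle\xi,x\rangle$ is normal with mean and variance in $[0,1]$, and that $r/\sqrt d\le1+\|x-\xi\|/\sqrt d$. ∎

### 4.5 Proof of Theorem 3.2

Constants here depend only on $d$.

**Step 1: preliminaries.** Put
$$
\mu_w(dz)=\|g(z+w)-g(z)\|^2\,1_{\{\|z+w\|<\|z\|\}}\,p(z)\,dz,\qquad L=\tfrac12(\|z\|^2-\|z+w\|^2).
$$
The mass of $\mu_w$ is $e_g(w)$. Let $t_0$ be as in Lemma A.2. If $\|z'\|\le\|z\|$, then $p(z)e^{t_0\|z\|}\le Cp(z')e^{t_0\|z'\|}$. Hence
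$$
\sup_w\int e^{t_0\|z\|}\mu_w(dz)<\infty.\tag{4.11}
$$
Let $m_1(w)=\int z\,d\mu_w$ and $m_2(w)=\int zz^T\,d\mu_w$. These are odd and even in $w$, respectively. By (4.11) and the continuity of translations in $L^2_{\rm loc}$, the functions $e_g,m_1,m_2$ are bounded and continuous. Since $e_g$ vanishes at $0$ and at infinity, the set $\mathcal K=\{e_g\ge H^*/2\}$ is compact and does not contain $0$.

There is $K$ such that
$$
\mu_w(L\le t,\ \|z\|\le K)\ge ct\qquad(w\in\mathcal K,\ 0<t\le1).\tag{4.12}
$$
To see this, write $z=-\tau\omega+z_\perp$. The condition $0<L\le t$ says that $\tau\in(s/2,s/2+t/s]$, and such $\tau$ are bounded by a constant $\tau_0$.

Since $\Gamma^*$ has compact support and $f$ does not, (3.2) shows that $g$ does not have compact support. Choose $K$ so that $G$ is not almost everywhere zero on $[\tau_0+1,K]$. For $\|z\|$ in this range, $\|z_\perp\|\ge1$, and (A.1) gives $\|g(z+w)-g(z)\|^2\ge c\,G(\|z\|)^2$. Integrating over $z_\perp$ and then over $\tau$ proves (4.12).

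**Step 2: averaging over the shift.** For large $A$, let $\pi(x)=\pi_A(x)=\exp(-\sqrt{1+\|x\|^2/A^2})$. Then
$$
\|\nabla^j\pi\|\le CA^{-j}\pi\quad(j\le3),\qquad\pi(x+z)\le e^{\|z\|/A}\pi(x).
$$
Write $\mathsf M:\mathsf N=\sum_{i,j}\mathsf M_{ij}\mathsf N_{ij}$. By (4.11) and Taylor's formula, uniformly in $x$ and $w$,
$$
\Psi(x,w):=\int\pi(x-z)\,\mu_w(dz)=e_g(w)\pi(x)-\langle m_1(w),\nabla\pi(x)\rangle+\tfrac12m_2(w):\nabla^2\pi(x)+O(A^{-3}\pi(x)).
$$

Let $\lambda(dx,dy)=dx\,R(x,dy)$ and $\Lambda=\lambda+\lambda^T$. Put $a=d\lambda/d\Lambda$, $b=1-a$ and $\delta=|a-b|$. The function $\delta$ is symmetric, and
$$
F_{R,\xi}=\min\{a\,p(x-\xi),\,b\,p(y-\xi)\}\,\Lambda.
$$
Splitting according to whether $y$ or $x$ is closer to $\xi$, we obtain $\int\pi(\xi)\mathcal E_{R,\xi}(g)\,d\xi=\frac12\int J\,d\Lambda$, where
$$
J=\int\pi(x-z)\min\{a,be^L\}\,\mu_w(dz)+\int\pi(y-z)\min\{b,ae^L\}\,\mu_{-w}(dz).
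$$
In the second integral, $L$ is formed with $-w$.

If $a\ge b$ and $L\le\delta$, then $be^L\le1/2=a-\delta/2$. The case $b\ge a$ is symmetric. By (4.12),
$$
J\le a\Psi(x,w)+b\Psi(y,-w)-c\,\delta^2\pi(x)1_{\mathcal K}(w).
$$
For $w\in\mathcal K$, the values $\pi(x)$ and $\pi(y)$ are comparable. Expanding about the midpoint, the two gradient terms add up to
$$
(b-a)\left\langle m_1(w),\nabla\pi\big(\tfrac{x+y}2\big)\right\rangle+\tfrac12\,m_1(w)w^T:\left(a\nabla^2\pi(x)+b\nabla^2\pi(y)\right)+O(A^{-3}\pi(x)).
$$

Let $\chi$ be a continuous even cutoff that equals $1$ on $\{e_g\ge3H^*/4\}$ and $0$ outside $\mathcal K$. Put $\mathsf M(w)=\frac12\chi(w)(m_2(w)+m_1(w)w^T)$. Wherever $\chi\ne1$, the slack $H^*-e_g(w)\ge H^*/4$ absorbs all terms of relative order $1/A$. Using (3.3) elsewhere, we obtain, for large $A$ and all $x,y$,
$$
J\le a\,\Xi(x,y)+b\,\Xi(y,x),
$$
$$
\Xi(x,y)=H^*\pi(x)+\mathsf M(w):\nabla^2\pi(x)+\pi(x)\left\{1_{\mathcal K}(w)\left(\frac{C\delta}A-c\delta^2\right)+\frac C{A^3}\right\}.
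$$
Thus $\frac12\int J\,d\Lambda\le\int\Xi\,d\lambda$.

**Step 3: conclusion.** Taking $k=g$ in (3.1) gives $H^*-H(R,\xi)\le\mathcal E_{R,\xi}(g)-H^*$. With $\bar{\mathsf M}(x)=\int\mathsf M(y-x)R(x,dy)$, it follows that
$$
0\le\int\pi(\xi)(H^*-H(R,\xi))\,d\xi\le\int\bar{\mathsf M}:\nabla^2\pi\,dx+\int_{\{w\in\mathcal K\}}\pi(x)\left(\frac{C\delta}A-c\delta^2\right)d\lambda+CA^{d-3}.\tag{4.13}
$$
Since $C\delta/A\le c\delta^2/2+C'A^{-2}$, the right side is at most $CA^{d-2}$. This proves part 1.

Now let $d=2$. The same estimate and Fatou's lemma show that $\int_{\{w\in\mathcal K\}}\delta^2\,d\lambda<\infty$. For each $n$, the Cauchy–Schwarz inequality gives
$$
\frac1A\int_{\{w\in\mathcal K\}}\pi(x)\,\delta\,d\lambda\le\frac{Cn^2}A+C\left(\int_{\{w\in\mathcal K,\ \|x\|>n\}}\delta^2\,d\lambda\right)^{1/2}.
$$
So the left side tends to $0$ as $A\to\infty$.

Under the hypothesis of part 2, $\bar{\mathsf M}(x)$ has a limit $\mathsf M_\infty$ at infinity. By dominated convergence,
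$$
\int\bar{\mathsf M}:\nabla^2\pi_A\,dx=\int\bar{\mathsf M}(Ax):\nabla^2\pi_1(x)\,dx\longrightarrow\mathsf M_\infty:\int\nabla^2\pi_1\,dx=0.
$$
Since $\pi_A\uparrow e^{-1}$, (4.13) gives $\int(H^*-H(R,\xi))\,d\xi=0$. This proves part 2. ∎

## Appendix A. The best RWM algorithm

### A.1 Equivariant functions

Let $k(x)=G(r)x/r$, and let $\varphi$ be the angle between $x$ and $y$. Then $\sin^2\varphi=s^2(1-U^2)/r'^2$ and
$$
\|\Delta k\|^2=G(r)^2+G(r')^2-2G(r)G(r')\cos\varphi.
$$
It follows that
$$
\|\Delta k\|^2\ge G(r)^2\sin^2\varphi,\qquad\|\Delta k\|^2\ge\tfrac12(G(r)-G(r'))^2\ \text{ if }\varphi\le\pi/2.\tag{A.1}
$$
Since $\|x/r-y/r'\|\le2\min\{1,s/r\}$, we also have
$$
\|\Delta k\|^2\le2(G(r)-G(r'))^2+8G(r)^2\min\{1,s^2/r^2\}.\tag{A.2}
$$

For a sub-Markov kernel $Q$, put $\kappa(x)=\int\sin^2\varphi\,Q(x,dy)$. The first inequality in (A.1) gives
$$
2(f,k)_P-\tfrac12\int\|\Delta k\|^2\,d(P\otimes Q)\le\int\left(2\|f\|\,\|k\|-\tfrac12\kappa\|k\|^2\right)dP\le2\int\frac{\|f\|^2}\kappa\,dP.\tag{A.3}
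$$

**Lemma A.1.** *Let $A<\infty$ and let $I\subset(0,\infty)$ be compact. There is $C$ such that $\int_{\{r\le A\}}\|k\|^2\,dP\le Ce_k(w)$ for all equivariant $k$ and all $w$ with $\|w\|\in I$.*

*Proof.* The value $e_k(w)$ depends only on $s$, so we may average over $\omega\sim\sigma$. On $\{r\le A\}$, both the acceptance probability and $\int\sin^2\varphi\,d\sigma$ are bounded below. Apply (A.1). ∎

### A.2 Proof of Proposition 3.1

Put $J(\Gamma,k)=2(f,k)_P-\int e_k\,d\Gamma$. If $\Gamma$ is spherically symmetric, replacing $k$ by the Haar average of $O^{-1}k(O\,\cdot)$ does not decrease $J$. So equivariant test functions suffice.

For finiteness, let $\Gamma$ give mass proportional to $(1+j)^{-2}$ to the uniform distribution on the sphere of radius $2^j$, for $j\ge0$. When $r\ge2$, moves with $s\in(r/2,r]$ and $U\in[-3/4,-1/2]$ are accepted and have $\sin^2\varphi\ge c$. When $r<2$, use $s=1$. Thus $\kappa(x)\ge c/\log^2(2+r)$, and (A.3) gives $H^*<\infty$.

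Now let $\Gamma$ range over the symmetric sub-probability measures, with any missing mass placed at $0$. This set is convex and vaguely compact. For continuous $k$ with compact support, $e_k$ is continuous and vanishes at infinity. So $J$ is continuous and affine in $\Gamma$, and concave in $k$. Under these conditions, the minimax theorem of Fan (1953) gives
$$
H^*=\min_\Gamma\sup_kJ(\Gamma,k)=\sup_k\left\{2(f,k)_P-\sup_we_k(w)\right\}.
$$
By Haar averaging, we can choose a spherically symmetric minimiser $\Gamma^*$ and an equivariant maximising sequence $k_n$ for the last expression. Then $J(\Gamma^*,k_n)\to H^*$.

By the parallelogram law, $\Delta k_n$ is Cauchy in $L^2(F)$. Since $H^*<\infty$, $\Gamma^*$ is not concentrated at $0$. By Lemma A.1, $k_n$ therefore converges in $L^2_{\rm loc}$ to an equivariant $g$. Passing to a subsequence, the convergence holds almost everywhere, and $\Delta k_n\to\Delta g$ in $L^2(F)$.

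Let $n\to\infty$ in $J(\Gamma^*,k_n+tk)\le H^*$ and differentiate at $t=0$. This gives the second identity in (3.2), and in particular $g\ne0$. Taking $k=k_n$ in that identity shows that $(f,k_n)_P$ and $J(\Gamma^*,k_n)$ both tend to $\frac12\int\|\Delta g\|^2\,dF$. This limit therefore equals $H^*$. Hence $\sup_we_{k_n}(w)\to H^*$, and Fatou's lemma gives (3.3). ∎

### A.3 The normal case

**Lemma A.2.** *In the normal case, $e_g$ vanishes at infinity, $\Gamma^*$ has compact support, and $\int\|g\|^2e^{t_0\|x\|}\,dP<\infty$ for some $t_0>0$.*

*Proof.* Write $\mathcal E(k)=\frac12\int\|\Delta k\|^2\,dF$ and $L=(r^2-r'^2)/2$. Integrating the inequality
$$
\|\Delta k\|^2\ge(1-e^{-L/2})\|k(x)\|^2+(1-e^{L/2})\|k(y)\|^2
$$
gives, for $k\in L^2(P)$,
$$
\mathcal E(k)\ge\int\|k(x)\|^2\left(\int(1\wedge e^L)(1-e^{-L/2})\,\Gamma^*(dw)\right)P(dx).
$$
The inner integral is bounded and tends to $\Gamma^*(w\ne0)/2>0$ as $r\to\infty$. Together with Lemma A.1, this gives $\mathcal E(k)\ge c\|k\|_P^2$ for equivariant $k\in L^2(P)$.

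In particular, the sequence $k_n$ above converges in $L^2(P)$, so $g\in L^2(P)$. By dominated convergence,
$$
e_g(w)\le2\int\|g(x)\|^2\min\{p(x),p(x+w)\}\,dx\longrightarrow0\qquad(\|w\|\to\infty).
$$
By (3.2) and (3.3), $e_g=H^*$ holds $\Gamma^*$-almost everywhere. Hence $\Gamma^*$ is supported in a ball of some radius $b$.

Let $\chi(x)=\exp(t\min\{r,n\})$. Taking $k=\chi^2g$ in (3.2) gives
$$
\begin{aligned}
c\|\chi g\|_P^2\le\mathcal E(\chi g)&=(f,\chi^2g)_P+\tfrac12\int(\Delta\chi)^2\langle g(x),g(y)\rangle\,dF\\
&\le\|\chi f\|_P\|\chi g\|_P+\tfrac12(e^{tb}-1)^2\|\chi g\|_P^2.
\end{aligned}
$$
For small $t>0$, this bounds $\|\chi g\|_P$ uniformly in $n$. Let $n\to\infty$. ∎
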